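# How much can depth improve the Gauss-Newton conditioning of a linear classifier?

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep linear network can represent one function with many different weights, and the conditioning of its Gauss-Newton (GN) matrix depends on which are used. We ask for the best condition number among all of them, at any width. For the squared loss, and for cross-entropy with two classes, one hidden layer brings it arbitrarily close to one. With three or more classes we find a dichotomy. As the logit scale $\rho$ grows, the best condition number either stays bounded or is of order $\rho^2$, as it is with no hidden layer. We characterise the bounded case geometrically and find the exact depth it requires. For a symmetric problem with $k$ classes, the best condition number at depth $L$ is $1+\rho^2/\min\{\sqrt L,k\}$, up to absolute constants. Residual connections and Kronecker-factored preconditioners do not remove this obstruction, but a single learned temperature does.

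## 1 Introduction

The condition number of the GN matrix controls the local speed of gradient descent, so it matters how this number depends on the architecture. Zhao, Singh and Lucchi (2024) studied this for deep linear networks with the squared loss. Their upper bounds hold at given weights and are proportional to the condition number of the input covariance. They leave cross-entropy for future work.

The weights, however, are far from determined by the function they compute. A large condition number could be the fault of the weights, or it could be unavoidable. This suggests the following question.

> Among all linear networks of depth $L$ that make the same predictions, how small can the GN condition number be?

A lower bound on this quantity applies to every initialisation and every training algorithm that arrives at those predictions.

The answer depends on the source of the ill-conditioning. The part due to the input covariance can be removed completely. A confident classifier has a second source, because its loss is nearly flat in the direction that rescales all logits. Each weight moves the end-to-end matrix in a direction of rank one, whereas this flat direction generally has higher rank. We determine when, and by how much, rank-one moves can compensate.

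**Contributions.** We prove two main results, each with matching upper and lower bounds.

1. Theorem 1 decides at which depths the condition number can stay bounded as the logits grow. For generic class vectors, this happens exactly when the graph of confusable classes is a tree and $L\ge k+1$. For Gaussian inputs, it happens at some depth exactly when every two-dimensional face of the polytope of class vectors is a parallelogram.
2. Theorem 2 measures what depth gains when it cannot remove the ill-conditioning. On a symmetric $k$-class problem, $L$ layers gain a factor of order $\sqrt L$, and the gain saturates at $L\asymp k^2$.

## 2 Setup and background

**Setting.** The input $x\in\mathbb R^d$ is random, with $\Sigma=\mathbb E[xx^\top]\succ0$. We fix a matrix $F\in\mathbb R^{k\times d}$ with rows $f_1,\dots,f_k$ and a logit scale $\rho\ge1$. The predictions are
$$p(x)=\operatorname{softmax}(\rho Fx).$$
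Let $\Pi$ be the orthogonal projection onto $V=\mathbf 1^\perp\subset\mathbb R^k$. The softmax ignores a common shift of the logits, so we take $F$ in the space $\mathcal E=V\otimes\mathbb R^d$ of matrices whose rows sum to zero.

A linear network with weights $\theta=(W^1,\dots,W^L)$ *realises* $\rho F$ if $\Pi W^L\cdots W^1=\rho F$. We write $W^{i:j}=W^i\cdots W^j$, with empty products equal to the identity. Layers are dense unless stated otherwise. In a *pruned* network, some weights are fixed at zero and removed from $\theta$.

**Notation.** We identify $uv^\top$ with $u\otimes v$ and give $\mathcal E$ the Frobenius norm. For $Z\in\mathcal E$ with rows $z_a$, put $z_{ab}=z_a-z_b$. For a symmetric operator $S$, put $S[Z]=\langle Z,SZ\rangle$. The orthogonal projection onto a subspace $U$ is $P_U$. The symbol $\asymp$ means equality up to constant factors, taken in the positive semidefinite (PSD) order for operators.

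**Gauss-Newton matrix.** The Hessian of the expected cross-entropy with respect to the end-to-end matrix is the operator $H\succ0$ on $\mathcal E$ given by
$$H[Z]=\mathbb E\sum_{a<b}p_ap_b\,\langle z_{ab},x\rangle^2. \tag{1}$$
The sum is the variance of $\langle z_a,x\rangle$ when $a$ is drawn from $p(x)$. If $J$ is the Jacobian of $\theta\mapsto\Pi W^{L:1}$, the generalised GN matrix is $G=J^\top HJ$.

**The best condition number and its role in optimisation.** As in Zhao et al., $\kappa$ denotes the largest eigenvalue divided by the smallest non-zero one. We study
$$\kappa_L^\star=\inf\{\kappa(G):\ \theta\text{ has depth }L,\text{ any hidden widths, and realises }\rho F\}.$$
In particular $\kappa_1^\star=\kappa(H)$.

If the labels are drawn from $p(x)$, these weights are exactly the global minimisers of the expected loss, and $G$ is the Hessian there. Linearised gradient descent then has worst-case contraction factor at least $(\kappa(G)-1)/(\kappa(G)+1)$ on the range of $G$, whatever its constant step size.

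## 3 Related work

**Curvature of linear networks.** The Kronecker form of the GN matrix that we use appears in Singh et al. (2021) and is the basis of the bounds of Zhao et al. (2024). Arora et al. (2018) showed that depth acts as a preconditioner for balanced weights. Mulayoff and Michaeli (2020) minimised the largest Hessian eigenvalue over all factorisations under the squared loss, and arXiv:2612.07630 treats general input covariance. These works do not determine the best condition number.

**Optimal preconditioning.** Optimal preconditioners have been studied for diagonal matrices (Qu et al., 2022), for group actions (Doğan et al., 2025) and for a single Kronecker product (Li, 2026). Depth produces sums of $L$ PSD Kronecker products. To our knowledge, sharp bounds on the conditioning attainable with such sums are new.

**Large logits.** Agarwala et al. (2020) observed that large logits harm conditioning. For binary logistic regression, the curvature scales $\rho^{-1}$ and $\rho^{-3}$ are known; see Chardon et al. (2024). Lemma 3 is the multiclass counterpart.

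**Borrowed tools.** Our flat directions are the deformations of a geometric graph in the sense of Shephard (1963) and Kallay (1982). Padrol and Poullot (2025) give a recent account, which includes the deformations of zonotopes with parallelogram faces.

Sums of PSD Kronecker products are the separable operators of quantum information. Lemma 6 uses the standard bound on their overlap with a maximally entangled vector (Horodecki and Horodecki, 1999) and the realignment map (Chen and Wu, 2003). Lemmas 6 and 7 are analogues, for PSD Kraus operators, of the bounds on quantum expanders in Hastings (2007). The decoupling step in Lemma 7 follows Pisier (2014b).

## 4 Theoretical characterisation

In this section and its proofs, the constants $c,C>0$ depend only on $F$ and the law of $x$. They do not depend on $\rho$ or on the network.

### 4.1 Spectrum of the Gauss-Newton matrix

The non-zero eigenvalues of $G$ are those of $H^{1/2}SH^{1/2}$, where
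$$S=JJ^\top=\sum_{\ell=1}^LA_\ell\otimes B_\ell,\qquad A_\ell=\Pi W^{L:\ell+1}(W^{L:\ell+1})^\top\Pi,\qquad B_\ell=(W^{\ell-1:1})^\top W^{\ell-1:1}. \tag{2}$$
Here $B_1=I$, and $A_L=I$ on $V$. Up to scaling and limits, there is no other restriction on the factors.

**Lemma 1.** *Let $L\ge2$, and let $S_0=\sum_{\ell=1}^LA_\ell\otimes B_\ell$ be positive definite, with arbitrary PSD factors subject to $B_1=I$ and $A_L=I$. Then $S_0$ is a limit of positive multiples of the operators $S$ of networks of width $d+k$ that realise $\rho F$. Hence*
$$\kappa_L^\star\le\kappa(H^{1/2}S_0H^{1/2}).$$

Taking $S_0=I$ gives $\kappa_L^\star\le\kappa(H)$. Proofs not given in the main text are in Appendix B.

**Remark 1 (The data covariance can be removed).** For the squared loss, $H=I\otimes\Sigma$, and Lemma 1 holds with $V=\mathbb R^k$. Choosing $S_0=I\otimes\Sigma^{-1}$ gives $\kappa_L^\star=1$ for all $L\ge2$. The same is true for cross-entropy with $k=2$, since then $\dim V=1$ and $H^{-1}$ has the form $I\otimes B$.

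All our lower bounds start from the next lemma, which allows $J$ to be rank deficient.

**Lemma 2.** *Let $J$ be a non-zero linear map into $\mathcal E$, rescaled so that the smallest non-zero eigenvalue of $G=J^\top HJ$ is $1$. Then $S=JJ^\top$ satisfies*
$$S\preceq\kappa(G)H^{-1},\qquad \langle Y,Z\rangle^2\le S[Y]\,H[Z]\quad\text{for all }Y\in\mathcal E,\ Z\in\operatorname{range}J.$$

*Proof.* The first claim says that $H^{1/2}SH^{1/2}\preceq\kappa(G)I$. For the second, write $Z=Jw$ with $w$ orthogonal to $\ker J=\ker G$. Then $H[Z]=G[w]\ge\|w\|^2$, and we apply Cauchy-Schwarz to $\langle Y,Z\rangle=\langle J^\top Y,w\rangle$. ∎

Varying the last layer shows that $\operatorname{range}J$ contains $V\otimes\operatorname{row}(F)$, where $\operatorname{row}(F)$ is the row space. For a pruned network the range still contains $F$, since the last layer can be rescaled.

**Assumption 1.** The input lies in a set $\mathbb A$, which is either $\mathbb R^d$ or, to allow for a bias, the hyperplane $\{x_d=1\}$. It has a density on $\mathbb A$ bounded by $C(1+\|x\|)^{-d-3}$. For $a\ne b$, the function $\langle f_{ab},x\rangle$ is not constant on $\mathbb A$.

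We call classes $a$ and $b$ *confusable* if, at some point of $\mathbb A$, they are exactly the classes with the largest logit, and the density is bounded away from zero near that point. The confusable pairs are the edges of the *confusion graph* $\Gamma$. Each is an edge of the polytope $\mathsf P=\operatorname{conv}(f_1,\dots,f_k)$. Put $\Delta_a(x)=\max_b\langle f_b-f_a,x\rangle$.

**Assumption 2.** Every $f_a$ is a vertex of $\mathsf P$, and $\Gamma$ is connected. There is $\delta>0$ such that $\max(\Delta_a,\Delta_b)\ge\delta$ almost surely for each edge $ab$ of $\mathsf P$ that is not in $\Gamma$.

Thus each decision boundary either carries data or is avoided with a margin. If the density is continuous and positive on $\mathbb R^d$, Assumption 2 only asks that every $f_a$ be a vertex. In that case $\Gamma$ is the whole graph of $\mathsf P$.

Define
$$Q[Z]=\sum_{ab\in\Gamma}\operatorname{dist}(z_{ab},\mathbb Rf_{ab})^2,\qquad \mathcal K=\ker Q\subset\mathcal E.$$
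The space $\mathcal K$ consists of the changes of $F$ that move none of the boundaries carrying data. It contains $F$.

**Lemma 3.** *Under Assumption 1, $H[F]\le C\rho^{-3}$ and $H\succeq c\rho^{-1}Q$. If Assumption 2 also holds, then*
$$H\asymp\rho^{-1}(I-P_{\mathcal K})+\rho^{-3}P_{\mathcal K}.$$

**Warm-up: three confusable classes.** One triangle in $\Gamma$ is enough to defeat every depth and width.

**Proposition 1.** *Under Assumption 1, suppose that three classes are pairwise confusable. Then every linear network realising $\rho F$, pruned or not, has $\kappa(G)\ge c\rho^2$.*

*Proof.* Call the classes $1,2,3$. They are vertices of $\mathsf P$, so the lines spanned by $f_{12},f_{13},f_{23}$ are distinct. Every unit vector $v$ is at distance at least $c$ from two of these lines. Any two of the differences $u_a-u_b$ control the third, so
$$Q[u\otimes v]\ge c\,(u_1-u_2)^2.$$
With $Y=(e_1-e_2)\otimes f_{12}$, Lemma 3 therefore gives $\langle Y,g\rangle^2\le C\rho H[g]$ for every $g\in\mathcal E$ of rank at most one.

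Each column of $J$ is such a matrix. Normalise $J$ as in Lemma 2 and sum over its columns to get
$$S[Y]\le C\rho\operatorname{tr}(SH)\le C\rho\,\kappa(G).$$
Lemmas 2 and 3 also give $S[Y]\ge\langle Y,F\rangle^2/H[F]\ge c\rho^3$. ∎

### 4.2 The general case

Let $v_1,\dots,v_N$ be unit vectors spanning the distinct lines $\mathbb Rf_{ab}$, $ab\in\Gamma$. Let $E_j$ be the set of edges of $\Gamma$ parallel to $v_j$, and put
$$U_j=\{u\in V:\ u_a=u_b\text{ for all }ab\in\Gamma\setminus E_j\},\qquad \mathcal K_j=U_j\otimes v_j.$$
When $\Gamma$ is connected, the rank-one elements of $\mathcal K$ are exactly the non-zero elements of the spaces $\mathcal K_j$. We say that the problem *splits* if they span $\mathcal K$.

**Theorem 1.** *Let $k\ge3$ and let Assumptions 1 and 2 hold. For all $L\ge1$ and $\rho\ge1$,*
$$\kappa_L^\star\asymp\begin{cases}1&\text{if the problem splits and }L\ge N+2,\\ \rho^2&\text{otherwise.}\end{cases}$$

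The threshold arises because each middle layer can compensate for only one edge direction, and the two outer layers for none. The next lemma makes this precise.

**Lemma 4.** *In the setting of Theorem 1, for all PSD $A$ and $B$ there is an index $j$ with*
$$\operatorname{tr}\big[(A\otimes B)(I-P_{\mathcal K_j})\big]\le C\operatorname{tr}\big[(A\otimes B)Q\big].$$
*If $A$ or $B$ is the identity, then $\operatorname{tr}(A\otimes B)\le C\operatorname{tr}[(A\otimes B)Q]$.*

*Proof of Theorem 1.* We always have $1\le\kappa_L^\star\le\kappa(H)\le C\rho^2$.

Suppose that the problem splits and $L\ge N+2$. Then $\sum_jP_{\mathcal K_j}\asymp P_{\mathcal K}$, so
$$S_0=I\otimes I+\rho^2\sum_{j=1}^NP_{U_j}\otimes v_jv_j^\top\asymp\rho^{-1}H^{-1}.$$
This sum uses one outer layer and $N$ middle layers. Lemma 1 gives $\kappa_L^\star\le C$.

In the remaining cases, take any network realising $\rho F$ and normalise $J$ as in Lemma 2. Lemma 4 assigns an index $j(\ell)$ to each term of (2) with $1<\ell<L$. Let $\mathcal K'=\sum_\ell\mathcal K_{j(\ell)}$.

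We claim that $\mathcal K'\ne\mathcal K$. This is clear if the problem does not split. If $L\le N+1$, some index $j$ is unused. Every $Z\in\mathcal K'$ then has $z_{ab}=0$ on $E_j$, so $F\notin\mathcal K'$.

Choose a unit vector $Z\in\mathcal K$ orthogonal to $\mathcal K'$. Summing Lemma 4 over the layers gives
$$S[Z]\le C\operatorname{tr}(SQ)\le C\rho\operatorname{tr}(SH)\le C\rho\,\kappa(G).$$
Since $\Gamma$ is connected, $\mathcal K\subset V\otimes\operatorname{row}(F)\subset\operatorname{range}J$. Hence $S[Z]\ge1/H[Z]\ge c\rho^3$, and $\kappa(G)\ge c\rho^2$. ∎

Splitting has a concrete description in the two main cases.

**Corollary 1.** *In the setting of Theorem 1:*

*(a) If no two edges of $\Gamma$ are parallel, $\kappa_L^\star$ is bounded in $\rho$ if and only if $\Gamma$ is a tree and $L\ge k+1$.*

*(b) If $\Gamma$ is the whole graph of $\mathsf P$, as it is for Gaussian inputs, $\kappa_L^\star$ is bounded in $\rho$ if and only if every two-dimensional face of $\mathsf P$ is a parallelogram and $L\ge N+2$.*

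For example, $k$ classes occupying consecutive intervals of a bounded scalar input need depth exactly $k+1$. If $\mathsf P$ is a cube of dimension $N\ge2$ and the inputs are Gaussian, the class consists of $N$ binary labels, and the required depth is exactly $N+2$. With one layer fewer, no width improves on the order $\rho^2$.

**Remark 2 (Finite samples).** Suppose that $x$ is bounded. By (4) in Appendix B.2, the quadratic form inside the expectation in (1) is at most $C\rho^{-2}\|Z\|^2$ on $\mathcal K$. It is at most $C\|Z\|^2$ everywhere, and hence at most $C\rho H[Z]$. By (R4) in Appendix A, $C\rho\log(2/\varepsilon)$ samples put the empirical Hessian between $H/2$ and $2H$ with probability at least $1-\varepsilon$. On that event, Theorem 1 holds for the empirical GN matrix at all depths simultaneously.

### 4.3 Residual networks, preconditioners and pruning

Replacing each layer by $W^\ell+\beta I$ only translates the parameters. Residual connections of this form therefore leave $\kappa_L^\star$ unchanged.

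Next, let $\mathcal M\succ0$ be a preconditioner that is block diagonal over the layers, with each block a sum of PSD Kronecker products. This covers diagonal matrices, single Kronecker products, and matrices that are diagonal in a Kronecker basis. These are the forms used by Adam, by K-FAC and Shampoo, and by SOAP, respectively.

Apply Lemma 2 to $J\mathcal M^{1/2}$, which has the same range as $J$. The operator $J\mathcal MJ^\top$ is again a sum of PSD Kronecker products, and hence a sum of outer squares of rank-one matrices. So Proposition 1, and the lower bound of Theorem 1 for problems that do not split, hold for $\kappa(\mathcal M^{1/2}G\mathcal M^{1/2})$ with the same proofs.

**Remark 3 (Pruning can replace depth).** The depth threshold is specific to dense layers. Suppose that $S_0=\sum_iu_iu_i^\top\otimes w_iw_i^\top\succ0$, and write $\rho F=\sum_ic_iu_iw_i^\top$. Take three layers, where $W^1$ has rows $\lambda w_i^\top$, $W^3$ has columns $\lambda u_i$, and $W^2=\lambda^{-2}\operatorname{diag}(c_i)$ is pruned to its diagonal. Then $S=\lambda^4S_0+O(\lambda^{-2})$ as $\lambda\to\infty$. Three such layers approximate every operator in Lemma 1.

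## 5 Extension to many classes

The constants in Theorem 1 depend on the problem, so they may hide a gain that grows with the number of classes. We now determine this gain for the task of finding the largest of $k$ coordinates. In this section and its proofs, all constants are absolute.

**Theorem 2.** *Let $3\le k\le d$, let $x$ be uniform on $[-1,1]^d$, and let $p(x)=\operatorname{softmax}(\rho x_1,\dots,\rho x_k)$. For all $L\ge1$ and $\rho\ge1$,*
$$\kappa_L^\star\asymp1+\frac{\rho^2}{\min\{\sqrt L,\,k\}}.$$
*Hidden width $d+k$ suffices for the upper bound.*

Put $n=k-1$ and regard $V$ as a subspace of $\mathbb R^d$. Here $F=\Pi\,(I_k\ \ 0)$ is the identity matrix in $V\otimes V$. Let $\Phi=F/\sqrt n$, and let $P_\Phi$ be the projection onto this unit vector. The proof has three parts. First, $\Phi$ is the only flat direction.

**Lemma 5.** *With $h=1/\max\{k,\rho\}$, we have $H\asymp h\,(I-P_\Phi+\rho^{-2}P_\Phi)$.*

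Second, a sum of $L$ Kronecker products cannot favour $\Phi$ by much.

**Lemma 6.** *Let $S=\sum_{\ell=1}^LA_\ell\otimes B_\ell$ act on $V\otimes V$, with PSD factors. If $S[Z]\le\lambda\|Z\|^2$ for all $Z\perp\Phi$, then $S[\Phi]\le\min\{3\sqrt L,k\}\,\lambda$.*

Third, this limit is attained up to a constant.

**Lemma 7.** *For every integer $1\le t\le n$ there are PSD operators $A_1,\dots,A_{t^2}$ on $V$ with*
$$I+\sum_{\ell=1}^{t^2}A_\ell\otimes A_\ell\asymp I+tP_\Phi.$$

The $A_\ell$ will be independent Wishart matrices of rank about $n/t$. Their contributions add up along $\Phi$ and spread out evenly over the other directions.

*Proof of Theorem 2.* Take a network realising $\rho F$ and normalise $J$ as in Lemma 2. Lemmas 2 and 5 give
$$S[\Phi]\ge c\rho^2/h,\qquad S[Z]\le C\kappa(G)\|Z\|^2/h\quad\text{for }Z\perp\Phi.$$
The compression of $S$ to $V\otimes V$ is still a sum of $L$ PSD Kronecker products. Lemma 6 and $\kappa(G)\ge1$ give the lower bound.

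For $L\le2$, the upper bound follows from $\kappa_L^\star\le\kappa(H)\le C\rho^2$. For $L\ge3$, let
$$t=\min\{\lfloor\sqrt{L-2}\rfloor,n\},\qquad\varepsilon=\min\{1,\rho^2/t\}.$$
Take the operators of Lemma 7, extending the second factors by zero to $\mathbb R^d$. Then
$$S_0=I+\varepsilon\sum_{\ell=1}^{t^2}A_\ell\otimes A_\ell\asymp I+\min\{t,\rho^2\}P_\Phi.$$
Lemmas 1 and 5 give $\kappa_L^\star\le C(1+\rho^2/t)$, and $t\asymp\min\{\sqrt L,k\}$. ∎

The bound $\kappa\ge c\rho^2/k$ does not depend on the number of Kronecker terms. It therefore also holds for pruned networks and for the preconditioners of Section 4.3. With one Kronecker product per layer, the preconditioned operator still has $L$ terms, and the full lower bound of Theorem 2 applies.

## 6 Conditioning under a learned temperature

Our lower bounds use the fact that each parameter produces a change of rank one. A parameter shared by all logits escapes them.

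**Proposition 2.** *Consider the model $x\mapsto\vartheta Wx$, with trainable $\vartheta\in\mathbb R$ and $W\in\mathbb R^{k\times d}$, at $\vartheta=\|F\|^{1/2}$ and $W=\rho F/\vartheta$. In the setting of Theorem 2, $\kappa(G)$ is at most an absolute constant. In the setting of Theorem 1, it is bounded in $\rho$ whenever all pairs of classes are confusable.*

*Proof.* With $\Phi=F/\|F\|$, direct differentiation gives $S=\|F\|(I+\rho^2P_\Phi)$. The first claim follows from Lemma 5.

For the second, let $Z\in\mathcal K$ and write $z_{ab}=t_{ab}f_{ab}$. Around a non-degenerate triangle, the identity $z_{ab}+z_{bc}+z_{ca}=0$ forces the three coefficients to agree. Hence $\mathcal K=\mathbb RF$, and Lemma 3 applies. ∎

## 7 Discussion and conclusion

**Summary.** We determined how far the choice of factorisation can improve the GN conditioning of a linear network. **a)** One hidden layer removes the effect of the input covariance. **b)** The effect of large logits can be removed only when the problem splits, and for $k\ge3$ this takes exactly $N+2$ dense layers. **c)** On the symmetric problem, the best gain is of order $\min\{\sqrt L,k\}$. **d)** On that problem, one learned temperature gives bounded conditioning at every logit scale, which no depth does.

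**Use cases of the results.** The bounds separate ill-conditioning that better weights can repair from ill-conditioning that requires a different parametrisation. They also show that conclusions drawn from the squared loss or from two classes can fail with three classes.

**Limitations and future work.** Our results concern local conditioning in linear networks. The upper bounds use strongly unbalanced weights, and we do not claim that training finds them. The constants in Theorem 1 depend on the problem, and the dependence on $k$ is determined only for the problem of Theorem 2. Convolutions and deep non-linear networks have parameters whose effect is not of rank one, and their best condition numbers remain open.

## Appendix A. Standard results

### A.1 Random matrices

In the following statements, $C$ is absolute and $D\ge2$.

**(R1)** (Vershynin, 2010, Theorem 5.32 and Corollary 5.35.) An $a\times b$ standard Gaussian matrix has expected operator norm at most $\sqrt a+\sqrt b$. Its norm exceeds $\sqrt a+\sqrt b+u$ with probability at most $2e^{-u^2/2}$.

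**(R2)** (Bandeira et al., 2023, Corollary 2.2 and Lemma 2.5.) Let $X$ have centred, jointly Gaussian entries and at most $D$ rows and columns. Put $\sigma^2=\max\{\|\mathbb EX^\top X\|,\|\mathbb EXX^\top\|\}$, and let $v^2$ be the operator norm of the covariance matrix of its entries. Then
$$\mathbb E\|X\|\le C(\sigma+v\log^{3/2}D).$$

**(R3)** (Haagerup and Thorbjørnsen, 1999, in the form of Pisier, 2014a, Corollary 4.5.) Let $Y_i$ be independent $r\times r$ matrices with independent $\mathcal N(0,1/r)$ entries. Let $a_i$ be real matrices of a common size, with at most $D$ rows and columns. Then
$$\mathbb E\Big\|\sum_iY_i\otimes a_i\Big\|\le C\Big(1+\sqrt{\tfrac{\log D}{r}}\Big)\max\Big\{\Big\|\sum_ia_i^\top a_i\Big\|,\Big\|\sum_ia_ia_i^\top\Big\|\Big\}^{1/2}.$$
The cited statement has complex $Y_i$ and square $a_i$. This version follows by taking real parts and padding with zeros.

**(R4)** (Tropp, 2012, Theorem 1.1.) Suppose that a random PSD $D\times D$ matrix has mean $I$ and norm at most $R$. The average of at least $CR\log(D/\varepsilon)$ independent copies lies between $I/2$ and $2I$ with probability at least $1-\varepsilon$.

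### A.2 Polytopes

For these facts see Ziegler (1995, Sections 3.2 and 7.3) and Padrol and Poullot (2025, Remark 2.1.10).

**(P1)** Given a linear function on a polytope, every vertex is joined to a maximising vertex by an edge path along which the function increases.

**(P2)** The boundaries of the two-dimensional faces generate the cycle space of the graph of a polytope.

**(P3)** A polytope whose two-dimensional faces are all centrally symmetric is a zonotope. Its normal fan is then cut out by the hyperplanes orthogonal to its edges.

## Appendix B. Proofs

### B.1 Proof of Lemma 1

By approximation, we may assume that the $B_\ell$ are positive definite and that the $A_\ell$ are compressions to $V$ of positive definite matrices $\tilde A_\ell$ on $\mathbb R^k$. For $\lambda>0$, put
$$X_\ell=\sqrt\lambda\,B_{\ell+1}^{1/2}\ \ (1\le\ell<L),\qquad Y_1=\sqrt\lambda\,\tilde A_1^{1/2},\qquad Y_\ell=\tilde A_\ell^{1/2}\ \ (1<\ell<L).$$
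With hidden space $\mathbb R^d\oplus\mathbb R^k$, define
$$W^1=\begin{pmatrix}X_1\\0\end{pmatrix},\qquad W^\ell=\begin{pmatrix}X_\ell X_{\ell-1}^{-1}&0\\0&Y_\ell^{-1}Y_{\ell-1}\end{pmatrix}\ \ (1<\ell<L),\qquad W^L=\begin{pmatrix}\rho FX_{L-1}^{-1}&Y_{L-1}\end{pmatrix}.$$
For $1\le\ell<L$, the products telescope to
$$W^{\ell:1}=\begin{pmatrix}X_\ell\\0\end{pmatrix},\qquad W^{L:\ell+1}=\begin{pmatrix}\rho FX_\ell^{-1}&Y_\ell\end{pmatrix}.$$
So the network realises $\rho F$. Substituting into (2) gives $S=\lambda S_0+O(1)$ as $\lambda\to\infty$. The last claim follows because $\kappa$ is scale invariant and continuous at positive definite matrices. ∎

### B.2 Proof of Lemma 3

**Upper bounds under Assumption 1.** Weight the law of $x$ by $1+\|x\|^2$. The image of this measure under $x\mapsto\langle f_{ab},x\rangle$ has a bounded density. Since $p_ap_b\le e^{-\rho|\langle f_{ab},x\rangle|}$, equation (1) gives
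$$H[Z]\le C\|Z\|^2\int e^{-\rho|s|}ds\le C\rho^{-1}\|Z\|^2,\qquad H[F]\le C\int s^2e^{-\rho|s|}ds\le C\rho^{-3}. \tag{3}$$

**Lower bounds.** Let $ab\in\Gamma$, witnessed by the point $x_0$. Choose $\xi$ parallel to $\mathbb A$ with $\langle f_{ab},\xi\rangle=1$. Take a small ball $\mathcal B$ around $x_0$ in $\mathbb A\cap f_{ab}^\perp$ and a small $\varepsilon>0$. On the set $\{y+s\xi:y\in\mathcal B,\ |s|\le\varepsilon\}$, the density is bounded below, and $a$ or $b$ has the largest logit.

For $|s|\le\varepsilon/\rho$ we then have $p_ap_b\ge e^{-\varepsilon}k^{-2}$. The cross term vanishes on integrating over $s$, so for all $w\in\mathbb R^d$,
$$\mathbb E[p_ap_b\langle w,x\rangle^2]\ge c\rho^{-1}\int_{\mathcal B}\langle w,y\rangle^2dy+c\rho^{-3}\langle w,\xi\rangle^2.$$
If $\mathcal B$ is a point, the integral means evaluation there. For either choice of $\mathbb A$, the linear span of $\mathcal B$ is $f_{ab}^\perp$. The right side is therefore at least
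$$c\rho^{-1}\operatorname{dist}(w,\mathbb Rf_{ab})^2+c\rho^{-3}\|w\|^2.$$
Taking $w=z_{ab}$ and summing over $\Gamma$ gives $H\succeq c\rho^{-1}Q$. If $\Gamma$ is connected, it also gives $H\succeq c\rho^{-3}I$. Since $Q\asymp I-P_{\mathcal K}$, both lower bounds follow.

**Upper bound under Assumption 2.** By (3) and the inequality $H[Z+Z']\le2H[Z]+2H[Z']$, it suffices to prove $H[Z]\le C\rho^{-3}\|Z\|^2$ for $Z\in\mathcal K$. Write $z_{ab}=t_{ab}f_{ab}$ on $\Gamma$, where $|t_{ab}|\le C\|Z\|$.

For almost every $x$, a unique class $*$ has the largest logit. If $\Delta_a<\delta$, join $f_a$ to $f_*$ by an increasing path as in (P1). All vertices on this path have $\Delta<\delta$, so all its edges lie in $\Gamma$. Summing along the path gives
$$|\langle z_a-z_*,x\rangle|\le C\|Z\|\Delta_a.$$
A variance is at most the mean square deviation from any fixed value, and $p_a\le e^{-\rho\Delta_a}$. Hence
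$$\sum_{a<b}p_ap_b\langle z_{ab},x\rangle^2\le\sum_{a\ne*}p_a\langle z_a-z_*,x\rangle^2\le C\|Z\|^2\Big(\sum_{a\ne*}\Delta_a^2e^{-\rho\Delta_a}+\|x\|^2e^{-\rho\delta}\Big). \tag{4}$$
Each $\Delta_a$ here equals $|\langle f_{ab},x\rangle|$ for some $b\ne a$. The expectation is thus at most $C\rho^{-3}\|Z\|^2$, as in (3). ∎

### B.3 Proof of Lemma 4

Three vertices of a polytope are never collinear, and $\Gamma$ is connected. Hence $N\ge2$ and $d\ge2$.

Let $\Lambda_i$ be the graph Laplacian of $E_i$, acting on $V$, and let $R_i=I-v_iv_i^\top$. Then $Q=\sum_i\Lambda_i\otimes R_i$. With $\alpha_i=\operatorname{tr}(A\Lambda_i)$ and $\beta_i=\operatorname{tr}(BR_i)$, we have
$$q:=\operatorname{tr}[(A\otimes B)Q]=\sum_i\alpha_i\beta_i.$$
Choose $j$ to minimise $\beta_j$. For $i\ne j$ we have $R_i+R_j\succeq cI$, so $\beta_i\ge c\operatorname{tr}B$.

By connectivity, $\sum_i\Lambda_i\succeq cI$ on $V$. The kernel of $\sum_{i\ne j}\Lambda_i$ is $U_j$. These two facts give
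$$q\ge c\,\beta_j\operatorname{tr}A,\qquad q\ge c\operatorname{tr}[A(I-P_{U_j})]\operatorname{tr}B.$$
The first claim now follows from
$$I-P_{\mathcal K_j}\preceq I\otimes R_j+(I-P_{U_j})\otimes I.$$

If $B=I$, then $\beta_j=d-1$, so $q\ge c\operatorname{tr}A$. If $A=I$, then every $\alpha_i\ge2$, and any $i\ne j$ gives $q\ge c\operatorname{tr}B$. ∎

### B.4 Proof of Corollary 1

Writing $z_{ab}=t_{ab}f_{ab}$ identifies $\mathcal K$ with the space of edge weights $t$ that satisfy
$$\sum_{ab\in\gamma}t_{ab}f_{ab}=0\quad\text{for every oriented cycle }\gamma\text{ of }\Gamma. \tag{5}$$
Here $F$ corresponds to $t\equiv1$, and $\mathcal K_j$ corresponds to the solutions supported on $E_j$. So the problem splits exactly when restricting any solution to any $E_j$ gives another solution.

**(a)** For a tree, (5) is empty and $N=k-1$. If there is a cycle, restricting $t\equiv1$ to one of its edges violates (5).

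**(b)** Suppose that all two-dimensional faces are parallelograms. By (P2), condition (5) says that opposite edges of each such face have equal weights. This is preserved by restriction to $E_j$, so the problem splits.

Conversely, suppose that the problem splits. Restricting $t\equiv1$ shows that the edges of each two-dimensional face come in opposite pairs of equal length. These faces are therefore centrally symmetric, and (P3) applies.

Suppose that some two-dimensional face has three distinct edge directions $v_1,v_2,v_3$. Choose a triangle with sides parallel to them. The interior of the normal cone at $f_a$ avoids the three hyperplanes $v_i^\perp$. Hence a single vertex $z_a$ of the triangle maximises $\langle\cdot,x\rangle$ throughout that cone.

For an edge $ab$, both $z_a$ and $z_b$ are maximisers on the common wall of the two cones. This wall spans $f_{ab}^\perp$, so $z_{ab}\in\mathbb Rf_{ab}$. We obtain a solution of (5).

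As $f_a$ goes once around the chosen face, $z_a$ traverses each side of the triangle once. The restriction of this solution to $E_1$ thus has exactly one non-zero term on that cycle, which violates (5). Every two-dimensional face therefore has only two edge directions and is a parallelogram.

In both cases, Theorem 1 completes the proof. ∎

### B.5 Proof of Lemma 5

Put $\omega=h/k=k^{-2}\min\{1,k/\rho\}$ and $\eta_{ab}=(e_a-e_b)/\sqrt2$. We first show that
$$\mathbb E[p_1p_2\,xx^\top]\asymp\omega\big(I-(1-\rho^{-2})\eta_{12}\eta_{12}^\top\big). \tag{6}$$
The coordinates beyond the first $k$ contribute a separate block $\frac13\mathbb E[p_1p_2]\,I$. It is thus enough to prove (6) for $d=k$, together with $\mathbb E[p_1p_2]\asymp\omega$.

**Step 1: the upper bound in (6).** Let $*$ index the largest coordinate, so that $\Delta_a=x_*-x_a$. Put $\psi=1-p_*$ and $\zeta=\sum_ax_a$.

Fix $a$ and condition on all other coordinates. On the event $a\ne*$, the gap $\Delta_a$ has density $1/2$ on an interval starting at zero. Moreover,
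$$\frac{e^{-\rho\Delta_a}}{2R}\le p_a\le\frac{e^{-\rho\Delta_a}}{R},\qquad\text{where } R=\sum_{b\ne a}e^{-\rho\Delta_b}\ge1,$$
and $R$ is fixed by the conditioning. An exponential law of rate $\rho$, truncated from above, has second moment at most $2\rho^{-2}$. So, conditionally,
$$\mathbb E[p_a\mathbf 1_{a\ne*}]\le\frac1{2\rho},\qquad \mathbb E[p_a\Delta_a^2]\le4\rho^{-2}\,\mathbb E[p_a\mathbf 1_{a\ne*}].$$
Now sum over $a$. Using also $\psi\le1$, $\mathbb E\zeta^2=k/3$ and $\zeta^2\le2+2(\zeta-x_a)^2$, we obtain
$$\mathbb E\psi\le k^2\omega,\qquad\mathbb E[\psi\zeta^2]\le Ck^3\omega,\qquad\mathbb E\sum_ap_a\Delta_a^2\le4\rho^{-2}k^2\omega.$$
We have $\sum_{a<b}p_ap_b\le\psi$ and $\sum_{a<b}p_ap_b(x_a-x_b)^2\le\sum_ap_a\Delta_a^2$. By symmetry between the pairs,
$$\mathbb E[p_1p_2]\le C\omega,\qquad\mathbb E[p_1p_2\zeta^2]\le Ck\omega,\qquad\mathbb E[p_1p_2(x_1-x_2)^2]\le C\rho^{-2}\omega. \tag{7}$$

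The last inequality treats the direction $\eta_{12}$. Any $w\perp\eta_{12}$ can be written as $\alpha\mathbf 1+\alpha'(e_1+e_2)+w'$, where $w'$ is supported on $\{3,\dots,k\}$ and sums to zero. In this decomposition,
$$k\alpha^2+\alpha'^2+\|w'\|^2\le C\|w\|^2.$$
If $k=3$, then $w'=0$. Otherwise, exchangeability of $x_3,\dots,x_k$ gives
$$\mathbb E[p_1p_2\langle w',x\rangle^2]=\tfrac12\|w'\|^2\,\mathbb E[p_1p_2(x_3-x_4)^2]\le C\omega\|w'\|^2.$$
With (7), this yields $\mathbb E[p_1p_2\langle w,x\rangle^2]\le C\omega\|w\|^2$. The upper bound in (6) follows.

**Step 2: the lower bound in (6).** Let $\tau=\max\{1/\rho,1/k\}$, so that $\omega=1/(k^2\rho\tau)$. Put $y=(x_1+x_2)/2$ and $s=x_1-x_2$. Consider the event
$$1-\tau\le y\le1-\tau/2,\qquad|s|\le1/\rho,\qquad x_i\le1-1/k\ \text{ for }i\ge3.$$
Its first two conditions describe a rectangle inside $[-1,1]^2$, so it has probability at least $\tau/(8\rho)$. Write $\mathbb E'$ for expectation conditional on this event. Under $\mathbb E'$, the variables $y,s,x_3,\dots,x_k$ are independent and uniform on intervals.

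On the event we have $p_1p_2\ge D^{-2}$, where
$$D=3+\sum_{i\ge3}e^{\rho(x_i-1+\tau)}.$$
Each summand is at most $e$ and has conditional mean at most $e/\rho\le e\tau$. Since $k\tau\ge1$, this gives $\mathbb E'D^2\le C(k\tau)^2$.

For $w\in\mathbb R^k$, let
$$X=\langle w,x\rangle=(w_1+w_2)y+\tfrac12(w_1-w_2)s+\sum_{i\ge3}w_ix_i.$$
Its conditional variance is at least $c\big(\rho^{-2}(w_1-w_2)^2+\sum_{i\ge3}w_i^2\big)$. Its conditional mean is $(1-\frac34\tau)(w_1+w_2)-\frac1{2k}\sum_{i\ge3}w_i$, with $1-\frac34\tau\ge\frac14$. Therefore
$$\mathbb E'X^2\ge c\Big((w_1+w_2)^2+\rho^{-2}(w_1-w_2)^2+\sum_{i\ge3}w_i^2\Big).$$
An affine function of independent uniform variables satisfies $\mathbb E'X^4\le C(\mathbb E'X^2)^2$. Hölder's inequality then gives $(\mathbb E'|X|)^2\ge c\,\mathbb E'X^2$. By Cauchy-Schwarz,
$$\mathbb E[p_1p_2X^2]\ge\frac\tau{8\rho}\,\mathbb E'\frac{X^2}{D^2}\ge\frac\tau{8\rho}\,\frac{(\mathbb E'|X|)^2}{\mathbb E'D^2}\ge c\,\omega\,\mathbb E'X^2.$$
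This proves (6). Taking $w=e_3$ also gives $\mathbb E[p_1p_2]\ge c\omega$.

**Step 3: summing over pairs.** For $Z\in\mathcal E$ we have $\sum_{a<b}\|z_{ab}\|^2=k\|Z\|^2$. By (1), (6) and symmetry,
$$H\asymp\omega\big(kI-(1-\rho^{-2})M\big),\qquad M[Z]=2\sum_{a<b}\langle Z,\eta_{ab}\otimes\eta_{ab}\rangle^2.$$
The non-zero eigenvalues of $M$ are those of the Gram matrix with entries $2\langle\eta_{ab},\eta_{a'b'}\rangle^2$. This matrix equals $I+\frac12K^\top K$, where $K$ is the unsigned vertex-edge incidence matrix of the complete graph.

Since $KK^\top=(k-2)I+\mathbf 1\mathbf 1^\top$, the top eigenvalue of $M$ is $k$, and all others are at most $k/2$. The top eigenvector is $\sum_{a<b}\eta_{ab}\otimes\eta_{ab}$, which is a multiple of $\Phi$. The lemma follows because $k\omega=h$. ∎

### B.6 Proof of Lemma 6

Let $s=S[\Phi]=\frac1n\sum_\ell\operatorname{tr}(A_\ell B_\ell)$. For PSD matrices, $\operatorname{tr}(AB)\le\operatorname{tr}A\operatorname{tr}B$. Hence
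$$ns\le\operatorname{tr}S\le s+(n^2-1)\lambda,$$
so $s\le(n+1)\lambda=k\lambda$. If $\sqrt L>n/2$, then $k\le3\sqrt L$ and we are done.

Suppose that $\sqrt L\le n/2$. The matrix $R=\sum_\ell\operatorname{vec}(A_\ell)\operatorname{vec}(B_\ell)^\top$ has rank at most $L$ and trace $ns$. Its entries are a rearrangement of those of $S$, so
$$ns\le\sqrt L\,\|R\|_{\mathrm F}=\sqrt L\,\|S\|_{\mathrm F}.$$
By interlacing, all eigenvalues of $S$ except the largest are at most $\lambda$. The largest is at most $s+\lambda$, because for $Z\perp\Phi$,
$$S[\alpha\Phi+Z]^{1/2}\le|\alpha|\sqrt s+\|Z\|\sqrt\lambda.$$
Thus $\|S\|_{\mathrm F}\le s+n\lambda$. It follows that $ns\le ns/2+n\sqrt L\lambda$, that is, $s\le2\sqrt L\lambda$. ∎

### B.7 Proof of Lemma 7

Identify $V$ with $\mathbb R^n$, so that $\Phi=I/\sqrt n$. Let $r=\lceil n/t\rceil$, which satisfies $r\le n$ and $n\le tr\le2n$. Take independent $n\times r$ matrices $\Xi_1,\dots,\Xi_{t^2}$ with independent $\mathcal N(0,1/n)$ entries. Put
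$$A_\ell=\Xi_\ell\Xi_\ell^\top,\qquad TZ=(\Xi_\ell^\top Z\,\Xi_\ell)_{\ell\le t^2}.$$
Then $\sum_\ell A_\ell\otimes A_\ell=T^\top T$. We will show that, with positive probability,
$$\|T\Phi\|^2\asymp t\qquad\text{and}\qquad\|T|_{\Phi^\perp}\|\le C. \tag{8}$$
This suffices. For $Z=\alpha\Phi+Z'$ with $Z'\perp\Phi$, the numbers $\|TZ\|$ and $|\alpha|\,\|T\Phi\|$ then differ by at most $C\|Z\|$. Hence $\|Z\|^2+\|TZ\|^2\asymp\|Z\|^2+t\alpha^2$.

**The direction $\Phi$.** We have $\|T\Phi\|^2=\frac1n\sum_\ell\|\Xi_\ell^\top\Xi_\ell\|_{\mathrm F}^2$. Its expectation is $t^2r(n+r+1)/n^2\le6t$.

Let $\chi=\sum_\ell\|\Xi_\ell\|_{\mathrm F}^2$, a scaled chi-squared variable with mean $t^2r$. By the Paley-Zygmund inequality, $\chi\ge t^2r/2$ with probability at least $1/12$. On this event, Cauchy-Schwarz gives
$$\|T\Phi\|^2\ge\frac{\chi^2}{nt^2r}\ge\frac t4.$$
By Markov's inequality, (8) now follows once we show that $\mathbb E\|T|_{\Phi^\perp}\|\le C$.

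**Decoupling.** Let $\Xi'_\ell$ be independent copies of the $\Xi_\ell$. If $Z\perp\Phi$, then $Z$ is traceless and $\mathbb E[\Xi_\ell'^\top Z\,\Xi'_\ell]=0$. By Jensen's inequality, subtracting these terms from $TZ$ can only increase the expected operator norm on $\Phi^\perp$.

The substitution $(\Xi,\Xi')\mapsto(\Xi+\Xi',\Xi-\Xi')/\sqrt2$ preserves the joint law. It turns $\Xi^\top Z\,\Xi-\Xi'^\top Z\,\Xi'$ into $\Xi^\top Z\,\Xi'+\Xi'^\top Z\,\Xi$. Therefore
$$\mathbb E\|T|_{\Phi^\perp}\|\le2\,\mathbb E\|X\|,\qquad X=\sum_\ell e_\ell\otimes\Xi_\ell^\top\otimes\Xi_\ell'^\top.$$

Condition on $\Xi'$. Then $X$ is a centred Gaussian matrix with at most $4n^2$ rows and columns. Its parameter $\sigma$ in (R2) is given by
$$\sigma^2=\max\Big\{\frac rn\Big\|\sum_\ell\Xi'_\ell\Xi_\ell'^\top\Big\|,\ \max_\ell\|\Xi'_\ell\|^2\Big\}.$$
Apply (R1) to the $n\times t^2r$ matrix $(\Xi'_1\ \cdots\ \Xi'_{t^2})$, and to each $\Xi'_\ell$ with a union bound over $t^2\le n^2$ indices. This gives $\mathbb E\sigma\le C$. It remains to show that $\mathbb E[\|X\|\mid\Xi']\le C\sigma$.

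**The case $r\le\sqrt n$.** The coefficient matrices of the independent standard Gaussians in $X$ are $n^{-1/2}e_\ell\otimes e_ie_j^\top\otimes\Xi_\ell'^\top$. They are mutually orthogonal, so
$$v^2=\frac1n\max_\ell\|\Xi'_\ell\|_{\mathrm F}^2\le\frac rn\,\sigma^2.$$
By (R2), the conditional expectation is at most $C\sigma\big(1+n^{-1/4}\log^{3/2}(4n^2)\big)\le C\sigma$.

**The case $r>\sqrt n$.** Append $tr-n$ independent columns of the same law to each $\Xi_\ell^\top$. Cut the result into $t$ square blocks $\sqrt{r/n}\,Y_{\ell j}$, where $Y_{\ell j}$ has $\mathcal N(0,1/r)$ entries. After reordering rows and columns, $X$ is a submatrix of
$$\sum_{\ell,j}Y_{\ell j}\otimes a_{\ell j},\qquad a_{\ell j}=\sqrt{r/n}\;e_\ell e_j^\top\otimes\Xi_\ell'^\top.$$
These coefficients have at most $2n^2$ rows and columns, and
$$\Big\|\sum_{\ell,j}a_{\ell j}^\top a_{\ell j}\Big\|=\frac rn\Big\|\sum_\ell\Xi'_\ell\Xi_\ell'^\top\Big\|\le\sigma^2,\qquad\Big\|\sum_{\ell,j}a_{\ell j}a_{\ell j}^\top\Big\|=\frac{tr}n\max_\ell\|\Xi'_\ell\|^2\le2\sigma^2.$$
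By (R3), the conditional expectation is at most $C\sigma\big(1+n^{-1/4}\log^{1/2}(2n^2)\big)\le C\sigma$. This proves (8). ∎
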